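# Worst-case convergence rates of the Power Descent for negative α

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Power Descent tunes the weights of a mixture model by $\alpha$-divergence minimisation. Daudel and Douc proved its convergence for identifiable finite mixtures when $\alpha<1$, and left its rate open. We study the case $\alpha<0$, with exact gradients and a constant learning rate in $(0,1]$. For zero shift and $J$ uniformly initialised components, we show that the critical exponent in bounds of the form $C\log J/N^{\gamma}$ on the Renyi optimality gap is $\gamma=\max(0,1+\alpha)$. In this setting, the worst-case number of iterations needed to bring the gap below one is $(\log J)^{1/(1+\alpha)+o(1)}$ for $-1<\alpha<0$, and exceeds every power of $\log J$ for $\alpha\le-1$. The hard instances depend on $N$ and $J$. For $\alpha<-1$, we also construct countable mixtures showing that bounds on the gradient, the initial Kullback-Leibler divergence and the initial gap do not give a uniform $O(1/N)$ rate. They do for the Renyi Descent with negative shift and a small learning rate.

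## 1 Introduction

A posterior density is usually known only up to a constant, and Variational Inference replaces it by the closest member of a tractable family. When closeness is measured by the $\alpha$-divergence, small values of $\alpha$ penalise approximations that miss part of the posterior mass. Negative values matter for importance sampling: taking $\alpha=-1$ amounts to minimising the second moment of the importance weights.

For mixture families, the weights can be optimised by the Power Descent of [2], which multiplies each weight by a power of the corresponding partial derivative (see also [3]). Under a bounded-gradient assumption, [2] gives an $O(1/N)$ rate when $\alpha>1$. For $\alpha<1$, Daudel and Douc [1] prove convergence for finite mixtures with linearly independent components, without a rate. They also introduce the Renyi Descent, which agrees with the Power Descent to first order, and prove an $O(1/N)$ rate for it with logarithmic dependence on the number $J$ of components.

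Results on related algorithms suggest the same rate for the Power Descent. On a finite space, with unit learning rate and zero shift, the case $\alpha=0$ is the EM algorithm for mixture weights. Its error is $O(\log J/N)$ with no bound on the gradient (see [4], the extensions in [5], and the earlier work surveyed in [6]). The recent theorem of Chu and Li [6, Theorem 7] gives the same order for $0<\alpha<1$. In their notation our objective has curvature parameters $(\mu,L)=(0,1-\alpha)$, and they require $L\le1$ or $\mu\ge1$, so $\alpha<0$ is left out. There the Power Descent is a diagonal case of the multiplicative algorithm for optimal design, whose monotonicity and convergence are studied in [7, 8]. We know of no published worst-case rate in this range.

We show that the $O(\log J/N)$ rate fails for every $\alpha<0$ and find the exponent that replaces it. All results concern exact gradients and a constant learning rate in $(0,1]$. After the background in Section 2, the paper proceeds as follows.

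- In Section 3, for every $\gamma>\max(0,1+\alpha)$ and whenever $\log J$ exceeds a constant times $N^\gamma$, we construct a uniformly initialised mixture whose Renyi gap at time $N$ is at least a constant times $\log J/N^\gamma$ (Theorem 2).
- In Section 4, for zero shift and under an integrability condition, we prove the upper bound $O(\log J/N^{1+\alpha})$ when $-1<\alpha<0$, and $O(\log J/\log N)$ when $\alpha=-1$ (Theorem 3). The exponent in Theorem 2 is therefore sharp.
- In Section 5, we show that for $\alpha<-1$ the guarantee proved in [1] for the Renyi Descent is false for the Power Descent under the same assumptions (Theorem 5).

## 2 Background

Let $(\mathsf Y,\mathcal Y,\nu)$ be a $\sigma$-finite measure space, $p$ an unnormalised target density, and $(k_j)$ a finite or countable family of probability densities. For a probability vector $\lambda$, write $q_\lambda=\sum_j\lambda_jk_j$. Throughout,
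$$\alpha<0,\qquad \beta=-\alpha,\qquad \eta\in(0,1],\qquad \sigma=\frac{\eta}{1+\beta}.$$
We use two assumptions, both taken from [1].

**(A1)** The functions $p$ and $k_j$ are positive, and $\int p\,d\nu<\infty$.

**(A2)** There are $J<\infty$ components, and $\int\max_jk_j\cdot\max_j(p/k_j)^{1+\beta}\,d\nu<\infty$.

When $\mathsf Y$ and $J$ are finite, (A1) implies (A2).

**Problem statement.** Define
$$F(\lambda)=\int p^{1+\beta}q_\lambda^{-\beta}\,d\nu,\qquad g_j(q)=\int k_j\,(p/q)^{1+\beta}\,d\nu,\tag{1}$$
so that $\sum_j\lambda_jg_j(q_\lambda)=F(\lambda)$. The $\alpha$-divergence objective $\Psi_\alpha$ of [1] equals $F/(\beta(1+\beta))$ plus a constant. Let $\lambda^\star$ be a minimiser, which exists under (A2), and let $F_\star=F(\lambda^\star)$. The *Renyi gap* of an iterate $\lambda_n$ is
$$\mathcal R_n=\log\big(F(\lambda_n)/F_\star\big).\tag{2}$$
Up to the factor $\beta(1+\beta)$, this is the optimality gap for the unshifted objective $\Psi^{AR}_\alpha$ of [1]. It does not depend on the normalisation of $p$, and
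$$\Psi_\alpha(\lambda_n)-\Psi_\alpha(\lambda^\star)=\frac{F_\star(e^{\mathcal R_n}-1)}{\beta(1+\beta)}.$$

**The two algorithms.** Given positive initial weights $\lambda_1$ and a shift $\kappa\le0$, the Power Descent is
$$\lambda_{j,n+1}\propto\lambda_{j,n}\big[g_j(q_{\lambda_n})+(\alpha-1)\kappa\big]^{\sigma}.\tag{3}$$
The Renyi Descent instead multiplies $\lambda_{j,n}$ by $\exp\{\sigma g_j(q_{\lambda_n})/(F(\lambda_n)+(\alpha-1)\kappa)\}$ before normalising. Set
$$|B|_\infty=\sup_{j,\lambda}\frac{g_j(q_\lambda)}{1+\beta},\qquad \Delta_1=\Psi_\alpha(\lambda_1)-\Psi_\alpha(\lambda^\star).$$

**Theorem 1** ([2, Theorem 1]; [1, Theorem 3 and Example 2]). *Assume (A1).*

*(i) A step of (3) does not increase $F$, provided that $F(\lambda_n)$ and the normalising constant are finite.*

*(ii) If $\kappa<0$, $|B|_\infty\le B$ and $\eta<|\kappa|/B$, then the Renyi Descent satisfies*
$$\Psi_\alpha(\lambda_N)-\Psi_\alpha(\lambda^\star)\le\frac CN\big[KL(\lambda^\star\|\lambda_1)+\Delta_1\big],$$
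*where $C$ depends only on $(\alpha,\eta,\kappa,B)$.*

From now on, $(\lambda_n)$ denotes the Power Descent.

## 3 A lower bound in the mixture case

Our first result holds even when the target is proportional to an exact mixture of the components.

**Theorem 2.** *Let $\alpha<0$, $\eta\in(0,1]$, $\kappa\le0$ and $\gamma>\max(0,1+\alpha)$. There is $c=c(\alpha,\eta,\gamma)>0$ with the following property. For all positive integers $N,J$ with $c\log J\ge N^\gamma$, there exist a finite space $\mathsf Y$, at most $J$ linearly independent positive densities on $\mathsf Y$, and a target $p$ proportional to a mixture of them, such that the Power Descent started from uniform weights satisfies*
$$\mathcal R_N\ge\frac{c\log J}{N^\gamma}.$$

The proof is in Appendix A. These instances satisfy the assumptions of [1, Theorem 2], so the algorithm does converge on each of them.

Informally, the construction works as follows. For negative $\alpha$, a single badly covered point can dominate $F$, and we let points $1,\dots,K$ take this role in turn. Each point has a *specialist* component that would cover it cheaply. While earlier points dominate, the specialist loses weight geometrically, and it then needs a long time to recover.

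To deepen this loss, we add *carriers*. These components are sustained by the earlier points and happen to cover one later point well. They must themselves have lost their weight by the time that point dominates. This limits how good the extra coverage can be, and the limit produces the exponent $1+\alpha$.

The slow recovery of suppressed weights also drives lower bounds for softmax policy gradient [11] and optimistic multiplicative weights [12]. Designing a hard instance on a logarithmic scale is in the spirit of [13].

## 4 A matching upper bound

The next result has explicit constants, none of which involves the size of the gradient.

**Theorem 3.** *Assume (A1) and (A2). Let $-1\le\alpha<0$, $\eta\in(0,1]$, $\kappa=0$ and $D=\log\max_j(\lambda^\star_j/\lambda_{j,1})$. For all $N\ge1$,*
$$\mathcal R_N\le\begin{cases}\dfrac{2(1+\alpha)D}{(1+\sigma N)^{1+\alpha}-1}&\text{if }-1<\alpha<0,\\[3mm]\dfrac{2D}{\log(1+\sigma N)}&\text{if }\alpha=-1.\end{cases}$$
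*For uniform initial weights, $D\le\log J$.*

The proof is in Appendix B. It bounds the gradient at an average of the iterates by log-convexity, as in [5, 9], and compares the last iterate with every earlier one, as in [10]. Here the averages are geometric, and Hölder's inequality combines the comparisons into a renewal inequality.

**Corollary 4.** *Let $\alpha<0$, $\eta\in(0,1]$ and $\kappa=0$, and consider uniformly initialised instances satisfying (A1) and (A2).*

*(i) The supremum of $\mathcal R_N/\log J$ over all instances with $J\ge2$ is $N^{-\max(0,1+\alpha)+o(1)}$ as $N\to\infty$.*

*(ii) Let $N(J)\le\infty$ be the first time at which $\mathcal R_N\le1$ for all instances with at most $J$ components. As $J\to\infty$,*
$$\frac{\log N(J)}{\log\log J}\longrightarrow\begin{cases}1/(1+\alpha)&\text{if }-1<\alpha<0,\\ \infty&\text{if }\alpha\le-1.\end{cases}$$

*Proof.* The lower bounds follow from Theorem 2 by letting $\gamma\downarrow\max(0,1+\alpha)$. For (ii), take $N=\lfloor(c\log J/2)^{1/\gamma}\rfloor$ and use monotonicity. The upper bounds for $\alpha>-1$ follow from Theorem 3. For $\alpha\le-1$, the inequality $q_{\lambda_1}\ge q_{\lambda^\star}/J$ gives $\mathcal R_N\le\mathcal R_1\le\beta\log J$. ∎

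## 5 Power Descent and Renyi Descent

The gradients in Theorem 2 grow with $J$, so that theorem leaves room for an analogue of Theorem 1(ii). We now rule this out for $\alpha<-1$. Define
$$\gamma_\alpha=\inf_{u>0}\Big\{\frac{u}{1-\alpha}+\frac{u}{e^u-1}\Big\}.$$
The expression in braces is $1+u\big(\frac1{1-\alpha}-\frac12\big)+O(u^2)$ near zero, so $\gamma_\alpha<1$ when $\alpha<-1$. Taking $u=\log(1-\alpha)$ gives $\gamma_\alpha\le2\log(1-\alpha)/|\alpha|$, which tends to zero as $\alpha\to-\infty$.

**Theorem 5.** *Let $\alpha<-1$, $\kappa\le0$ and $\gamma>\gamma_\alpha$. There is $B<\infty$ such that the following holds for every $\eta\in(0,1]$ and every $C<\infty$. There exist a countable mixture satisfying (A1), positive initial weights and an integer $N$ for which*
$$\max\big\{|B|_\infty,\ KL(\lambda^\star\|\lambda_1),\ \Delta_1\big\}\le B\qquad\text{and}\qquad\Psi_\alpha(\lambda_N)-\Psi_\alpha(\lambda^\star)>CN^{-\gamma}.$$

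The proof is in Appendix C. For $\kappa<0$ and $\eta<|\kappa|/B$, the Renyi Descent has a uniform $O(1/N)$ rate on these same instances with the same parameters. Thus the two algorithms have different worst-case exponents, despite their common first-order approximation. Table 1 collects the results.

*Table 1: Worst-case behaviour of the Power Descent.*

| | Worst case of $\mathcal R_N/\log J$ ($\kappa=0$, uniform start) | Analogue of Theorem 1(ii) |
|---|---|---|
| [1], $\alpha<0$ | no rate | not covered |
| This paper, $-1<\alpha<0$ | $N^{-(1+\alpha)+o(1)}$ | not settled |
| This paper, $\alpha=-1$ | $N^{-o(1)}$, and $O(1/\log N)$ | not settled |
| This paper, $\alpha<-1$ | $N^{-o(1)}$ | false |

**Discussion.** Both lower bounds concern guarantees that are uniform over a class of instances. They do not exclude an $O(1/N)$ rate for a fixed finite mixture, with a constant depending on that mixture. Theorem 2 describes the period during which the Renyi gap is at least one, whereas Theorem 5 concerns small gaps. In the examples of Theorem 5, $\sup_jk_j$ is not integrable. This is allowed by [1, Theorem 3], but not by the domination assumption of [1, Theorem 1].

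## 6 Conclusion

With zero shift and uniform initial weights, the Power Descent has worst-case exponent $\max(0,1+\alpha)$ for every $\alpha<0$, in the sense of Corollary 4. For $\alpha<-1$, it is also polynomially slower in the worst case than the Renyi Descent under the assumptions of Theorem 1(ii). The growth of $N(J)$ for $\alpha\le-1$, the optimality of $\gamma_\alpha$, and the bounded-gradient question for $-1\le\alpha<0$ are not settled here.

## Appendix A. Proof of Theorem 2

Put $b=\min(\beta,1)$, so that $\max(0,1+\alpha)=1-b$. It suffices to prove the lower bound for $\gamma\in(1-b,1)$ under the condition $\log J\ge CN^\gamma\log(2N)$. The theorem then follows by applying this with a smaller exponent.

### A.1 Reduction to a matrix problem

Let $A$ be a nonnegative matrix with $K$ rows and no zero row or column, and let $W_1,\dots,W_K>0$. Set
$$F^A(x)=\sum_iW_i(Ax)_i^{-\beta},\qquad g^A_j(x)=\sum_iW_iA_{ij}(Ax)_i^{-1-\beta}.$$
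Let $F^A_\star$ be the minimum of $F^A$ on the simplex, write $|x|=\sum_jx_j$, and consider
$$x_j(t+1)=x_j(t)\,g_j^A(x(t))^\sigma.\tag{4}$$

**Lemma 6.** *Let $x$ be the $N$th term of (4), started from a positive constant vector. There are instances of the form required in Theorem 2, with one component per column of $A$, for which $\mathcal R_N$ is arbitrarily close to $\log(|x|^\beta F^A(x)/F^A_\star)$.*

*Proof.* Let $\lambda^\star$ minimise $F^A$ on the simplex. Then $g_j^A(\lambda^\star)\le F^A_\star$, with equality when $\lambda_j^\star>0$. Define probability vectors on $\{0,\dots,K\}$ by
$$k_j(i)=W_iA_{ij}(A\lambda^\star)_i^{-1-\beta}/F^A_\star\quad(i\ge1),\qquad k_j(0)=1-g_j^A(\lambda^\star)/F_\star^A.$$
For $p=q_{\lambda^\star}$, we have $p(0)=0$ and $q_\lambda(i)/p(i)=(A\lambda)_i/(A\lambda^\star)_i$ for $i\ge1$. Hence the points $i\ge1$ contribute exactly $g_j^A(\lambda)/F^A_\star$ to $g_j(q_\lambda)$.

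Add one new point per column. Choose positive probability vectors $u_j$ on the enlarged space whose restrictions to the new points are linearly independent. Replace $k_j$ by $(1-\epsilon)k_j+\epsilon u_j$, and again take $p=q_{\lambda^\star}$. The components are now positive and linearly independent, and $F_\star=1$ by Jensen's inequality.

Outside $\{1,\dots,K\}$ we have
$$k_j(p/q_\lambda)^{1+\beta}\le p\,(\min_l\lambda_l)^{-1-\beta}=O(\epsilon).$$
So $g_j\to g_j^A/F_\star^A$ and $F\to F^A/F_\star^A$ as $\epsilon\to0$, locally uniformly on the open simplex. Since $g^A$ is homogeneous, $\lambda_N\to x/|x|$ when $\kappa=0$, which proves the claim in that case.

If $\kappa<0$, multiply $p$ by $Z$. This has the same effect as dividing $\kappa$ by $Z^{1+\beta}$, and we let $Z\to\infty$. ∎

### A.2 A limiting profile

**Lemma 7.** *There exist $\varepsilon\in(0,1)$, $c_0>0$ and a continuous nonincreasing function $\varphi:[0,1]\to[0,\infty)$, vanishing on $[1-\varepsilon,1]$, such that*
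$$\psi(v)=\varphi(v)+v^{-\gamma}-1,\qquad\bar\psi=\int_0^1\psi$$
*satisfy $\bar\psi>1/b$ and*
$$(1+b)\int_v^1\psi=(1-v)\varphi(v)+c_0\qquad(0\le v\le1-\varepsilon).\tag{5}$$
*Moreover, there is $\psi_-\in(1/b,\bar\psi)$ with $\varphi(0)\le(1+b)\psi_-$ and*
$$(1+b)\psi(u)-\varphi(v)\le(1+b)\psi_-v^{-\gamma}\qquad(0<v\le u\le1).\tag{6}$$

*Proof.* The integral $\int_0^1(u^{-\gamma}-1)(1-u)^{-1-b}du$ is infinite if $b=1$. If $b<1$, it is strictly larger than its value at $\gamma=1-b$, which is
$$\big[b^{-1}(u^b-1)(1-u)^{-b}\big]_0^1=1/b.$$
Choose $\varepsilon$ so that the integral over $(0,1-\varepsilon)$ exceeds $1/b$. For $v\le1-\varepsilon$, set
$$\varphi(v)=(1+b)(1-v)^b\int_v^{1-\varepsilon}(u^{-\gamma}-1)(1-u)^{-1-b}du.$$
The derivative of $(1-v)\varphi(v)$ is $-(1+b)\psi(v)$. This gives (5) with $c_0=(1+b)\int_{1-\varepsilon}^1\psi$.

In particular, $\bar\psi>\varphi(0)/(1+b)>1/b$. Take $\psi_-=\varphi(0)/(1+b)$. The left side of (6) is at most $b\varphi(0)+(1+b)(v^{-\gamma}-1)$, and (6) follows from $b\le1\le\psi_-$. ∎

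We also fix $\psi_+\in(\psi_-,\bar\psi)$.

### A.3 The construction

Let $\delta>0$ be small in terms of $(\alpha,\eta,\gamma)$. In this appendix, $o(1)$ denotes a quantity tending to zero with $\delta$, uniformly in all variables other than $(\alpha,\eta,\gamma)$. For $K\ge1$ and $\Lambda>0$, define
$$t_0=\lceil\delta^{-2}\rceil,\qquad t_s=t_{s-1}+\lfloor\delta t_{s-1}\rfloor,\qquad L=\lceil\delta^{-1/2}\rceil,$$
$$m(t)=\Lambda t^{-\gamma},\qquad m_s=m(t_s),\qquad w=3\log t_K.$$
Time starts at $t_0$. *Phase* $s\in\{1,\dots,K\}$ consists of the times $t_{s-1}\le t<t_s$. Each phase is longer than $L$, and $m_s\le m(t)\le(1+\delta)m_s$ in phase $s$. We assume
$$w\le\delta^2m_K.\tag{7}$$
Since $t_{s+1}/t_s\ge1+\delta/2$, this gives $m_s-m_{s+1}\ge3w$ for $s<K$.

Take $W_i=e^{(1+\beta)m_i}$. The matrix has the following columns, with all unspecified entries equal to zero.

- The *generalist* has entry $1$ in every row.
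- For $1\le r<n\le K$ with $t_r\le(1-\varepsilon)t_n$, the *carrier* $(r,n)$ has entry $1$ in rows $1,\dots,r$ and entry $\exp(m_n\varphi(t_r/t_n))$ in row $n$. It is *active* before time $t_r$ and *retired* from then on.
- The *specialist* $n$ has entry $e^{(1+\beta)\vartheta_n}$ in row $n$, where $\vartheta_n\ge\psi_+m_n$ is chosen in A.5.

The generalist and all carriers start from $e^{m_0}$. Write $\xi(t)$ for the logarithm of the generalist's coordinate.

Call $\ell_i=\log(Ax)_i-m_i$ the *level* of row $i$, and $\log(A_{ij}x_j)-m_i$ the *share* of column $j$ in that row. There are at most $2K^2$ columns, so a level exceeds the largest share in its row by at most $w-\log2$. We have
$$g_j^A=\sum_iA_{ij}e^{-(1+\beta)\ell_i}.\tag{8}$$
In terms of its share $\zeta_n$ in row $n$, the update of specialist $n$ is
$$\zeta_n(t+1)=\zeta_n(t)+\eta(\vartheta_n-\ell_n(t)).\tag{9}$$

### A.4 Estimates for an auxiliary sequence

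We first treat the early behaviour of the specialists as an input. Prescribe arbitrary values $\zeta_n(t)\in[-\infty,-w]$ for $t_0\le t<t_n-1$, set $\zeta_n(t_n-1)=-w$, and use (9) for $t\ge t_n-1$. All other columns follow (4). Let
$$\hat\ell_n(t)=m_n\psi(t/t_n)=m_n\varphi(t/t_n)+m(t)-m_n.$$

**Lemma 8.** *For small $\delta$, any such input, and any $t$ in phase $s$,*
$$|\ell_n(t)-\hat\ell_n(t)|\le o(1)\,m(t)\qquad(s\le n\le K),\tag{10}$$
$$\xi(t)-m_s\le\ell_s(t)\le\xi(t)-m_s+w.\tag{11}$$

*Proof.* Let $c_1=\frac\sigma2\min\{\eta,1-(1-\varepsilon)^\gamma\}$. We prove the following by induction on $t$, where $s$ is the phase of $t$.

- (a) $m_s-w\le\xi(t)\le(1+\delta)m(t)$.
- (b) If $t\le t_r$, then $|\log x_{(r,n)}(t)-\xi(t)|\le t/t_K^2$, which is less than $\log2$.
- (c) If $t\ge t_r$, then $\log x_{(r,n)}(t)\le\log x_{(r,n)}(t_r)-c_1m_r\min(t-t_r,L)$.
- (d) If $t\ge t_i$, then $\zeta_i(t)\ge\big(1-(1-\eta)^{t-t_i+1}\big)(\psi_+-3\delta)m_i-w$.

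They hold at $t_0$. Suppose that they hold up to time $t$.

*Step 1: the levels.* By (d),
$$\ell_i(t)\ge\eta m_i\quad(t\ge t_i),\qquad\ell_i(t)\ge\psi_-m_i+w\quad(t\ge t_i+L).\tag{12}$$
If carrier $(r,n)$ has been retired for at least $L$ steps, its share in row $n$ is at most $(\varphi(0)+2-c_1L)m_r\le-w$.

Fix $n\ge s$ and put $\ell^\circ=m_n\varphi(t_s/t_n)+\xi(t)-m_n$. By (a) and the uniform continuity of $\varphi$, we have $\ell^\circ=\hat\ell_n(t)+o(1)m(t)$.

The generalist and the active carriers have shares at most $\ell^\circ+1$ in row $n$. One of them has share at least $\ell^\circ-1$. This is carrier $(s,n)$ if it exists, and otherwise the generalist, since then $\varphi(t_s/t_n)=0$. A carrier $(r,n)$ retired for fewer than $L$ steps has $r=s-1$, so its share is at most
$$m_n\varphi(t_{s-1}/t_n)+(1+\delta)m_{s-1}+1-m_n=\hat\ell_n(t)+o(1)m(t).$$
All remaining shares are at most $-w\le\hat\ell_n(t)$. This proves (10).

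Every carrier $(r,s)$ has been retired for at least $(\varepsilon-\delta)t_s\ge L$ steps. These carriers and specialist $s$ therefore have shares at most $-w\le\xi(t)-m_s$ in row $s$. Together with (b), this proves (11).

*Step 2: (a) and (b) at time $t+1$.* Let $j$ be the generalist or an active carrier. We claim that each term $i\ne s$ of (8) is at most $e^{-w}$ times the term $i=s$.

For $i<s$, this follows from (12) and $\ell_s\le4\delta m_s$. For $i>s$, a nonzero entry satisfies $A_{ij}\ge1$ and $\ell_i\ge\log A_{ij}+\xi-1-m_i$. Using (11) and $m_s-m_i\ge3w$, we get
$$\log A_{ij}-(1+\beta)\ell_i\le-(1+\beta)(\xi-1-m_i)\le-(1+\beta)(\ell_s+w),$$
which proves the claim. Since $Ke^{-w}\le t_K^{-2}$,
$$0\le\log x_j(t+1)-\log x_j(t)+\eta\ell_s(t)\le t_K^{-2}.$$
This gives (b). With (11), it also gives
$$(1-\eta)\xi(t)+\eta(m_s-w)\le\xi(t+1)\le(1-\eta)\xi(t)+\eta m_s+t_K^{-2}.$$
The left side is at least $m_s-w$. The right side is at most $(1+\delta)m(t)-\eta\delta m(t)+1$. This is at most $(1+\delta)m(t+1)$, because both $1$ and $m(t)-m(t+1)$ are at most $\delta^2m(t)$. So (a) holds.

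*Step 3: (d) at time $t+1$.* Let $t\ge t_i-1$. The carriers $(r,i)$ have shares at most $-w$ in row $i$. By (a)–(c), the generalist and the carriers $(r,n)$ with $r\ge i$ have shares at most
$$(1+\delta)m(t_i-1)+1-m_i\le2\delta m_i.$$
Since $\zeta_i(t)\ge-w$, it follows that $\ell_i(t)\le\zeta_i(t)+3\delta m_i$. Then (9) gives
$$\zeta_i(t+1)\ge(1-\eta)\zeta_i(t)+\eta(\psi_+-3\delta)m_i,$$
and (d) follows.

*Step 4: (c) at time $t+1$.* Fix a retired carrier $j=(r,n)$ and put $v=t_r/t_n\le1-\varepsilon$. For $t_r\le u\le t$, (8) gives
$$\log g^A_j(x(u))\le w+\max\Big\{-(1+\beta)\min_{i\le r}\ell_i(u),\ m_n\varphi(v)-(1+\beta)\ell_n(u)\Big\}.\tag{13}$$
We bound this on four ranges of $u$.

For $t_r\le u<t_r+L$, the first entry of the maximum is at most $-\eta m_r$ by (12). By (10), $\ell_n(u)=m_n\psi(v)+o(1)m_r$, so the second is at most $-(1-v^\gamma-o(1))m_r$. Hence $\sigma\log g_j^A\le-c_1m_r$. It remains to show that all partial sums of (13) starting at $t_r+L$ are nonpositive.

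For $t_r+L\le u<t_n$, (12) and (6) bound $w$ plus the first entry by
$$-(1+b)\psi_-v^{-\gamma}m_n\le m_n\varphi(v)-(1+b)\hat\ell_n(u).$$
Using (10) and $b\le\beta$ for the second entry, we see that (13) is at most
$$V(u)=m_n\varphi(v)-(1+b)\hat\ell_n(u)+\delta'm(u),$$
for a single positive number $\delta'=o(1)$. The function $V$ is nondecreasing. By (5) and the integrability of $\psi$,
$$\sum_{u=t_r+L}^{t_n-1}V(u)\le\int_{t_r+L}^{t_n}V=(-c_0+o(1))\,t_nm_n.$$
A nondecreasing sequence with negative total has nonpositive partial sums, which settles this range.

For $t_n\le u<t_n+L$, (13) is at most $w+\varphi(0)m_n$. These steps add only $o(1)t_nm_n$, so the partial sums stay negative.

For $u\ge t_n+L$, (13) is nonpositive by (12) and $\varphi(0)\le(1+b)\psi_-$. This proves (c) and completes the induction. ∎

### A.5 Choice of the specialists

Let $Q$ satisfy $\log Q=C_0t_0m_0$, where $C_0=C_0(\alpha,\gamma)$ is large. We now find an input for which the auxiliary sequence solves (4) exactly and every specialist starts from $e^{m_0}/Q$.

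Consider the compact convex set of inputs given by $\vartheta_n\in[\psi_+m_n,\log Q]$ and $e^{\zeta_n(t)}\in[0,e^{-w}]$. The levels depend continuously on the input, since the generalist contributes to every row.

Fix an input and an index $n$. Extend $\ell_n$ to real $u\in(0,t_n-1)$ by using $\hat\ell_n(u)$ for $u<t_0$ and $\ell_n(\lfloor u\rfloor)$ otherwise. Estimate (10) holds for this extension. Set
$$Z_n(\vartheta,t)=-w-\eta\int_t^{t_n-1}(\vartheta-\ell_n(u))\,du,$$
and let $\vartheta_n'$ be the solution of
$$Z_n(\vartheta,t_0)+m_n-(1+\beta)\vartheta=m_0-\log Q.\tag{14}$$
The left side is affine and strictly decreasing in $\vartheta$, so the solution is unique. Define a new input by $\vartheta_n'$ and $\zeta'_n(t)=Z_n(\vartheta_n',t)$. This map is continuous. We check that it preserves the set of inputs.

Let $\vartheta^\circ$ be the mean of $\ell_n$ on $(0,t_n-1)$. By (10), $\vartheta^\circ=(\bar\psi+o(1))m_n\ge\psi_+m_n$. We claim that $Z_n(\vartheta^\circ,t)\le-w$ for all $t\in[t_0,t_n-1]$.

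Fix $v_0<1$ with $\psi(v_0)<\bar\psi$. If $t\ge v_0t_n$, the integrand in $Z_n$ is nonnegative by (10). If $v=t/t_n\le v_0$, then
$$\int_t^{t_n-1}(\vartheta^\circ-\ell_n)=\int_0^t(\ell_n-\vartheta^\circ)\ge t_nm_n\Big[\int_0^v(\psi-\bar\psi)-o(1)v^{1-\gamma}\Big].$$
The function $v^{\gamma-1}\int_0^v(\psi-\bar\psi)$ is continuous and positive on $(0,v_0]$, because $\psi$ is strictly decreasing. It tends to $1/(1-\gamma)$ at zero. It is therefore bounded away from zero, and the claim follows.

Next,
$$Z_n(\vartheta^\circ,t_0)\ge-w-\int_0^{t_0}\hat\ell_n\ge-w-\Big(\varphi(0)+\frac1{1-\gamma}\Big)t_0m_0.$$
For large $C_0$, the left side of (14) at $\vartheta^\circ$ thus exceeds the right side. Hence $\vartheta'_n\ge\vartheta^\circ\ge\psi_+m_n$, and $\zeta'_n(t)\le Z_n(\vartheta^\circ,t)\le-w$. Finally, (14) gives $(1+\beta)\vartheta'_n\le\log Q$.

Brouwer's theorem now provides a fixed point. At that input, (9) holds at every time from $t_0$ onwards, so the auxiliary sequence solves (4). By (14), each specialist starts from $e^{m_0}/Q$.

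### A.6 End of the proof

Fix $\delta$ small enough for the preceding arguments. Given $N$ and $J$, let $K$ be minimal with $t_K\ge t_0+N$. Take $Q=\lceil\sqrt J\rceil$ and define $\Lambda$ by $\log Q=C_0t_0m_0$. Then $t_K=O(N)$, both $K$ and $w$ are $O(\log(2N))$, and
$$m_K\ge c'\log J/N^\gamma$$
for some $c'=c'(\alpha,\eta,\gamma)>0$. If $\log J\ge CN^\gamma\log(2N)$ with $C$ large, then (7) holds and $2K^2Q\le J$.

Split the generalist and each carrier into $Q$ identical columns of equal mass. This changes none of $Ax(t)$, $|x(t)|$ and $F^A_\star$. There are now at most $J$ columns, and the initial vector is constant.

The $N$th term $x=x(t_0+N-1)$ lies in phase $K$. By (11), $(Ax)_K\le e^w|x|$, and so
$$|x|^\beta F^A(x)\ge e^{(1+\beta)m_K-\beta w}.$$
Giving weight $1/K$ to each specialist and using $\beta\vartheta_n\ge m_n$, we find
$$F_\star^A\le K^\beta\sum_ne^{(1+\beta)(m_n-\beta\vartheta_n)}\le K^{1+\beta}.$$
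Therefore
$$\log\big(|x|^\beta F^A(x)/F_\star^A\big)\ge(1+\beta)m_K-(1+2\beta)w>m_K,$$
where the last step uses (7) and the smallness of $\delta$. Lemma 6 completes the proof. ∎

## Appendix B. Proof of Theorem 3

Since $\kappa=0$, we may scale $p$ so that $F_\star=1$. In this appendix the iterates are numbered from $0$, and we write $q_n=q_{\lambda_n}$ and $q_\star=q_{\lambda^\star}$. Fix $n\ge1$. For $1\le h\le n$, set
$$\bar q_h=\Big(\prod_{i=1}^hq_{n-i}\Big)^{1/h},\qquad\bar{\mathcal R}_h=\frac1h\sum_{i=1}^h\mathcal R_{n-i}.$$

### B.1 Comparison with an earlier iterate

**Lemma 9.** *If a probability vector $\rho$ satisfies $\lambda_{n-h}\ge e^{-d}\rho$ coordinatewise, then*
$$\log\int q_\rho\Big(\frac{q_\rho}{q_n}\Big)^{1/(\sigma h)}\Big(\frac p{\bar q_h}\Big)^{1+\beta}d\nu\le\bar{\mathcal R}_h+\frac d{\sigma h}.$$

*Proof.* Since $\sigma\le1$, the normalising constant in (3) at time $t$ is at most $F(\lambda_t)^\sigma=e^{\sigma\mathcal R_t}$. Hölder's inequality gives $\prod_{i=1}^hg_j(q_{n-i})\ge g_j(\bar q_h)^h$. With $G_j=g_j(\bar q_h)e^{-\bar{\mathcal R}_h}\in(0,\infty)$, we obtain
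$$e^dq_n\ge\sum_j\rho_jk_jG_j^{\sigma h}.$$
Jensen's inequality for $z\mapsto z^{-1/(\sigma h)}$, with weights $\rho_jk_j/q_\rho$, yields
$$\Big(\frac{q_\rho}{e^dq_n}\Big)^{1/(\sigma h)}\le\sum_j\frac{\rho_jk_j}{q_\rho G_j}.$$
Multiply by $q_\rho(p/\bar q_h)^{1+\beta}$ and integrate. The right side becomes $\sum_j\rho_jg_j(\bar q_h)/G_j=e^{\bar{\mathcal R}_h}$. ∎

### B.2 A renewal inequality

Let $d\Pi=p^{1+\beta}q_n^{-\beta}d\nu$, a measure of total mass $e^{\mathcal R_n}$. Put
$$u_h=\log(q_{n-h}/q_n),\qquad u_\star=\log(q_\star/q_n),\qquad S_h=u_1+\dots+u_h,\qquad S_0=0,$$
$$X_h=\frac{(1+\sigma h)u_h-\eta S_h}{\sigma h},\qquad X_\star=\frac{(1+\sigma n)u_\star-\eta S_n}{\sigma n}.$$
Apply Lemma 9 with $(\rho,d)=(\lambda_{n-h},0)$, and then with $h=n$ and $(\rho,d)=(\lambda^\star,D)$. Together with $F_\star=1$, this gives
$$\log\!\int\! e^{X_h}d\Pi\le\bar{\mathcal R}_h,\qquad\log\!\int\! e^{X_\star}d\Pi\le\bar{\mathcal R}_n+\frac D{\sigma n},\qquad\log\!\int\! e^{-\beta u_\star}d\Pi=0.\tag{15}$$

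We now find a convex combination of these exponents that vanishes. Define positive sequences by
$$P_0=1,\qquad P_h=P_{h-1}\Big(1-\frac\eta{1+\sigma h}\Big),\qquad T_h=(1+\sigma h)P_h.$$
Since $\eta=\sigma(1+\beta)$, we have $T_{h-1}-T_h=\sigma\beta P_{h-1}$. Let $\omega_h=\sigma\beta h(P_{h-1}-P_h)$. Summation by parts gives
$$\sum_{h=1}^n\omega_h+\sigma\beta nP_n+T_n=\sigma\beta\sum_{h=0}^{n-1}P_h+T_n=1.$$
Moreover,
$$\omega_hX_h=\beta\eta(P_hS_h-P_{h-1}S_{h-1}),\qquad\sigma\beta nP_nX_\star=\beta T_nu_\star-\beta\eta P_nS_n.$$
Hence $\sum_h\omega_hX_h+\sigma\beta nP_nX_\star+T_n(-\beta u_\star)=0$. Hölder's inequality and (15) now give
$$\mathcal R_n\le\sum_{h=1}^n\omega_h\bar{\mathcal R}_h+\sigma\beta nP_n\bar{\mathcal R}_n+\beta P_nD=\sum_{i=1}^n(T_{i-1}-T_i)\mathcal R_{n-i}+\beta P_nD.\tag{16}$$
The resulting inequality also holds for $n=0$, because $q_0\ge e^{-D}q_\star$.

### B.3 End of the proof

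Sum (16) over $n=0,\dots,N-1$. The sum telescopes to
$$\sum_{i=0}^{N-1}T_i\mathcal R_{N-1-i}\le\beta D\sum_{n=0}^{N-1}P_n\le\frac D\sigma.$$
By Theorem 1(i), $\mathcal R_{N-1}\le D/(\sigma\sum_{i<N}T_i)$.

Since $\beta\le1$, we have $1-\beta z\ge(1-z)^\beta$ on $[0,1]$. Thus
$$T_i=\prod_{l=0}^{i-1}\Big(1-\frac{\beta\sigma}{1+\sigma l}\Big)\ge\Big(\frac{1-\sigma}{1+\sigma(i-1)}\Big)^\beta\ge\frac12(1+\sigma i)^{-\beta},$$
where we used $(1-\sigma)^\beta\ge(1+1/\beta)^{-\beta}\ge1/2$. It follows that
$$\sigma\sum_{i<N}T_i\ge\frac12\int_0^{\sigma N}(1+z)^{\alpha}dz.$$
Evaluating the integral and restoring the original numbering proves the theorem. ∎

## Appendix C. Proof of Theorem 5

Notation introduced in Appendices A and B is not used here.

### C.1 The instances

Choose $u>0$ and $b>u/(e^u-1)$ so that $a=u/(1+\beta)$ satisfies $a+b<\gamma$. Then choose $R>1$ with $1+u/b<R^{1+\beta}<e^u$. For $\rho\in(0,1/2]$ and $c\ge0$, let
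$$H(y)=\frac{c+\rho+(1-\rho)\big(\rho+(1-\rho)y\big)^{-1-\beta}}{1+c},\qquad y\ge0.$$
This function is decreasing and Lipschitz, with $H(1)=1$, $H'(1)<0$ and $H\ge\rho/(1+c)$. It also satisfies $-yH'(y)\le(1+\beta)H(y)$.

As $(\rho,c)\to0$, $H(y)$ tends to $y^{-1-\beta}$ and stays bounded on $[1/R,\infty)$. For the limit function, the two integrals in (17) below equal $(1+\beta)\log R-u<0$ and $R^{1+\beta}b/(b+u)>1$. By Fatou's lemma and dominated convergence, we can fix $\rho$, $c_2>0$ and $Z\ge1$ so that, with $c=(\alpha-1)\kappa Z^{-1-\beta}$,
$$\int_0^1\log H(v^{-a}/R)\,dv\le-c_2,\qquad\int_0^1H(v^{-a}/R)\,bv^{b-1}dv\ge1+2c_2.\tag{17}$$
Set $C_2=1+\log((1+c)/\rho)$. None of these choices depends on $\eta$.

Let $T$ be a large integer, and let $\mathsf Y=\{0\}\cup\{T,T+1,\dots\}$ with counting measure. Define probability vectors $h$ and $\pi$ by
$$h_i=(T/i)^b-(T/(i+1))^b,\qquad\pi_i=h_i\,\frac RT\,(T/i)^a\qquad(i\ge T),$$
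with $h_0=0$ and $\pi_0=1-\sum_{i\ge T}\pi_i\ge1-R/T$. The target is $p=Z\pi$, and the components are
$$k_i=\rho\pi+(1-\rho)\mathbf 1_{\{i\}}\quad(i\in\mathsf Y),\qquad k_G=\rho\pi+(1-\rho)h.$$
The weights $\lambda^\star_i=\pi_i$, $\lambda_G^\star=0$ give $q_{\lambda^\star}=\pi$, so they are optimal.

Initially, give weight $1/T$ to $G$, weight $\pi_ie^{-C_2T}$ to each $i\ge T$, and the remainder to $0$. Every mixture is at least $\rho\pi$, and the initial mixture has mass $1-O(1/T)$ at $0$. Hence, for large $T$,
$$|B|_\infty\le(Z/\rho)^{1+\beta},\qquad KL(\lambda^\star\|\lambda_1)\le C_2R+1,\qquad\Delta_1=O(1/T).$$
This provides the constant $B$ of the theorem. Implied constants in this appendix do not depend on $T$ or on time.

### C.2 The recursion

Relabel the iterates by $n=N+T-1\ge T$. Let $x_n$ be the weight of $G$, and let $\pi_is_{i,n}$ be the weight of $i$. Write
$$y_{i,n}=s_{i,n}+x_nh_i/\pi_i,\qquad r_{i,n}=\rho+(1-\rho)y_{i,n},$$
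so that the current mixture has mass $\pi_ir_{i,n}$ at $i$. Put
$$f(r)=r^{-\beta}-1+\beta(r-1),\qquad E_n=\sum_i\pi_if(r_{i,n}).$$
The gap in $\Psi_\alpha$ is $Z^{1+\beta}E_n/(\beta(1+\beta))$. By Theorem 1(i), $E_n=O(1/T)$.

If $\chi$ is smooth on $[\rho,\infty)$ and grows at most linearly, then $\chi(r)-\chi(1)-\chi'(1)(r-1)=O(f(r))$. Since $\sum_i\pi_ir_{i,n}=1$, it follows that
$$\sum_i\pi_i\chi(r_{i,n})=\chi(1)+O(E_n).\tag{18}$$

Divide the bracket in (3) by $Z^{1+\beta}$. For component $i$ it becomes
$$c+\rho\sum_l\pi_lr_{l,n}^{-1-\beta}+(1-\rho)r_{i,n}^{-1-\beta}=(1+c)H(y_{i,n})\,e^{O(E_n)},$$
by (18). For $G$ it is the $h$-average of these quantities. By Jensen's inequality, the normalising constant lies between $\sum_i\pi_ir_{i,n}(r_{i,n}^{-1-\beta}+c)^\sigma$ and $(1+E_n+c)^\sigma$. By (18) again, it equals $(1+c)^\sigma e^{O(E_n)}$. Thus, uniformly in $i$,
$$s_{i,n+1}=s_{i,n}H(y_{i,n})^\sigma e^{O(E_n)},\qquad x_{n+1}=x_n\Big(\sum_ih_iH(y_{i,n})\Big)^\sigma e^{O(E_n)}.\tag{19}$$

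Without the error factors, the first expression in (19) is nondecreasing in $s_{i,n}$ and nonincreasing in $x_n$. The second is nondecreasing in $x_n$ and nonincreasing in each $s_{i,n}$. These facts follow from $0\le-yH'\le(1+\beta)H$ and $\sigma(1+\beta)\le1$.

### C.3 End of the proof

Let $\epsilon>0$ be a small constant independent of $T$, and put $d_n=\epsilon(T/n)^b$. We show that $\sup_NN^\gamma E_{N+T-1}$ can be made arbitrarily large by increasing $T$.

*Case 1: $E_n>\epsilon d_n$ for some $n$.* Since $E_n=O(1/T)$, this forces $n\ge2T$ when $T$ is large. Then $N\ge n/2$, and $\gamma>b$ gives
$$N^\gamma E_n\ge2^{-\gamma}\epsilon^2T^bn^{\gamma-b}\ge2^{-\gamma}\epsilon^2T^\gamma.$$

*Case 2: $E_n\le\epsilon d_n$ for all $n$.* Put $z_{i,n}=(i/n)^a/R$. We prove by induction on $n$ that

- (a) $x_n\ge T^{-1}(T/n)^a$, or equivalently $x_nh_i/\pi_i\ge z_{i,n}$ for $i\ge T$;
- (b) $s_{i,n}\le e^{-T}$ for $i\ge n$;
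- (c) $s_{i,n}\le1+d_n-z_{i,n}$ for $T\le i\le n$.

They hold at $n=T$. At any time, (b) implies (c) for $i=n$, since $e^{-T}\le1-1/R$. Suppose that all three hold up to time $n$.

For (b), let $i\ge n+1$ and $\phi(v)=\log H(v^{-a}/R)+c_2$, extended continuously to $v=0$. This function is nondecreasing and at least $1-C_2$, and its integral over $[0,1]$ is nonpositive by (17). Hence
$$\sum_{t=0}^{n}\phi(t/i)\le i\int_0^{(n+1)/i}\phi\le0.$$
For small $\epsilon$, the error factors in (19) are at most $e^{\sigma c_2}$. Using (a), we get
$$\log s_{i,n+1}\le-C_2T+\sigma\sum_{t=T}^n\phi(t/i)\le-C_2T+(C_2-1)T=-T.$$

For (c), let $T\le i\le n$ and $\bar s=1+d_n-z_{i,n}\ge1-1/R$. By the monotonicity of (19),
$$s_{i,n+1}\le\bar s\,H(1+d_n)^\sigma e^{O(\epsilon d_n)}\le\bar s-c_3d_n,$$
for a constant $c_3>0$ and small $\epsilon$. The bound required at time $n+1$ is at least $\bar s-(d_n-d_{n+1})\ge\bar s-bd_n/T$. So (c) holds for large $T$.

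For (a), the quantity $(n/T)^b\sum_{i\ge n}h_iH(z_{i,n})$ is a Riemann–Stieltjes sum, of mesh at most $1/T$, for the second integral in (17). Since $H$ is Lipschitz, for large $T$ we have
$$\sum_{i\ge n}h_iH(e^{-T}+z_{i,n})\ge(1+c_2)(T/n)^b.$$
Together with (b) and (c), this gives
$$\sum_ih_iH(s_{i,n}+z_{i,n})\ge\big(1-(T/n)^b\big)H(1+d_n)+(1+c_2)(T/n)^b\ge1+\big(c_2-O(\epsilon)\big)(T/n)^b.$$
For small $\epsilon$, the $\sigma$th power of this bound outweighs the error factor $e^{-O(\epsilon d_n)}$. Monotonicity of (19) then gives $x_{n+1}\ge T^{-1}(T/n)^a$, which proves (a).

Finally, if $i\ge(2R)^{1/a}n$, then (a) gives $y_{i,n}\ge2$. For these $i$ we have $f(r_{i,n})\ge c_4y_{i,n}$ with a constant $c_4>0$. Therefore
$$E_n\ge c_4x_n\sum_{i\ge(2R)^{1/a}n}h_i\ge c_5T^{-1}(T/n)^{a+b}$$
for some $c_5>0$. Since $a+b<\gamma$, we conclude that $N^\gamma E_{N+T-1}\to\infty$ as $N\to\infty$.

In both cases, for $T$ large enough, the gap in $\Psi_\alpha$ exceeds $CN^{-\gamma}$ at some time $N$. ∎
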